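\documentclass[abstract=on,headings=small,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[british]{babel}

\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The possible values of additional observations of a statistical experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Let \(\delta(n,m)\) be Le~Cam's deficiency between \(n\) and \(m\) independent
  repetitions of an experiment. We ask which functions of \(n\) and \(m\) arise
  in this way. Deficiencies are monotone and satisfy the triangle inequality. We
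  show that, up to a universal factor and a term of the parametric order
  \(1-n/m\), they obey no other law. For experiments that are not estimable this
  gives a complete classification up to constants. In particular, every
  non-increasing sequence in \((0,1]\) lies within \(1/(en)\) of the sequence
  \(\delta(n,n+1)\) of some experiment. Below the rate \(1/n\) there is a gap:
  for an arbitrary experiment, \(\delta(n,n+1)\) vanishes identically, decays
  exponentially, or satisfies \(\limsup n\,\delta(n,n+1)\geq 1/15\).
\end{abstract}

\section{Introduction}

A statistician who holds \(n\) independent observations and is offered \(k\) more
may ask by how much these could lower the risk in any decision problem with
bounded loss. The answer is Le~Cam's deficiency~\cite{LeCam1986} between the two
repeated experiments. It is also the least error, in total variation distance,
with which the larger sample can be imitated from the smaller one. In that form
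it is now studied under the name of \emph{sample
amplification}~\cite{AGSV2020,AGHSV2024}.

The order of this quantity is known for several types of experiments.
Le~Cam~\cite{LeCam1974} bounded it by a multiple of \(\sqrt{k/n}\) under a
dimension condition. Helgeland~\cite{Helgeland1982} and Mammen~\cite{Mammen1986}
found the correct parametric order \(k/n\). Torgersen~\cite{Torgersen1981} proved
exponential decay for finite parameter sets. Axelrod et
al.~\cite{AGSV2020,AGHSV2024} determined the dependence on the dimension for many
parametric families, and Bansal, Caro and Mahajan~\cite{BCM2026} exhibited
families where one observation keeps a constant value until the parameter can be
learnt. Wiklund~\cite{Wiklund2020} showed that for the class of all densities
bounded below by a constant, one observation has value of order \(1/\sqrt n\),
although no consistent estimator exists. That paper draws attention to the
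general question of which rates are possible. We address this question here, for
any number of additional observations.

Two restrictions are evident: the deficiencies are monotone in the sample sizes,
and they satisfy the triangle inequality. Our main result is a converse. From any
positive array with these two properties we construct a family of densities on
the unit interval whose deficiencies are given by an exact formula. They agree
with the array up to a factor \(1-1/e\) and an additive term of parametric order.
Thus the value of one observation may decay arbitrarily slowly, or stay almost
constant for a long time and then collapse in one step. The value of \(k\)
observations need not be linear in \(k\), as it is in the parametric case. It may
for example be asymptotic to \((k/n)^{\gamma}\) for any \(0<\gamma<1\).

Our second result shows that this freedom ends at the parametric order. No
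experiment, however irregular, has a rate such as \(1/(n\log n)\), \(n^{-2}\) or
\(e^{-\sqrt n}\). A similar gap is known for the differences
\(\|T^{n+1}-T^{n}\|\) of the powers of a bounded operator, see Kalton et
al.~\cite{KMOT2004} and the work of Esterle discussed there. Those proofs are
spectral, and ours is of a different kind.

Regularly varying rates for a single observation can be obtained by gluing
together simple examples, and we include such a construction. General arrays are
harder. An imitation that fails with a prescribed small probability can usually
be improved, by repeating it and checking the results against each other, or by
feeding imitated observations into a better procedure meant for larger samples.
Our construction makes failures undetectable and forces everything derived from a
failed imitation to inherit the failure. To enforce this we adapt a device from
secret sharing due to Ito, Saito and Nishizeki~\cite{ISN1987}, in which each
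forbidden set has a key that is given to everyone outside that set. The resulting
experiments are built for the purpose and are far from regular. They show what
cannot be proved about additional observations without assumptions on the model.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the
results and their consequences. The two theorems are proved in
Sections~\ref{sec:realise} and~\ref{sec:gap}. Auxiliary proofs are collected in
Section~\ref{sec:proofs}, and the standard facts we use are listed in
Appendix~\ref{sec:facts}.

\section{Notation and Terminology}
\label{sec:notation}

We write \(\N=\{1,2,\dotsc\}\) and \([R]=\{1,\dotsc,R\}\). An \emph{array} is a
function of the pairs of natural numbers \(n<m\). For positive sequences or
arrays, \(x\asymp y\) means that \(x/y\) is bounded away from zero and infinity.
The total variation distance is \(\|P-Q\|=\sup_{B}|P(B)-Q(B)|\).

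An experiment is written \(\E=(X,P_{\theta};\theta\in\Theta)\). We assume, without
loss of generality, that distinct parameters have distinct measures. The
Hellinger affinity is \(A(\theta,\theta')=\int\sqrt{dP_{\theta}\,dP_{\theta'}}\).
A \emph{decision problem} consists of a finitely supported prior, a finite set of
actions, and a gain function with values in \([0,1]\). The deficiency
\(\delta(\E,\mathcal F)\) is the supremum, over all decision problems, of the
optimal expected gain on observing \(\mathcal F\) minus that on observing \(\E\).
We abbreviate
\[
  \delta(n,m)=\delta(\E^{\otimes n},\E^{\otimes m}),
  \qquad \delta_{n}=\delta(n,n+1).
\]

We need the minimax errors of estimation and of exact identification,
\[
  r_{n}=\sup_{F}\inf_{\hat\theta}\max_{\theta\in F}
  \Expect_{\theta}\|P_{\hat\theta}-P_{\theta}\|,
  \qquad
  \varepsilon_{n}=\sup_{F}\inf_{\hat\theta}\max_{\theta\in F}
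  \Prob_{\theta}(\hat\theta\neq\theta).
\]
Here \(F\) ranges over the finite subsets of \(\Theta\), and \(\hat\theta\) over
the randomised \(F\)-valued estimators based on \(n\) observations. We call
\(\E\) \emph{estimable} if \(r_{n}\to0\). For densities on the unit interval this
holds if and only if some estimator is uniformly consistent in total variation
distance (Appendix~\ref{sec:facts}).

The \emph{disjoint union} of countably many experiments is formed by taking the
disjoint union both of their parameter sets and of their sample spaces. A single
observation then shows which of the experiments is being performed.

\section{Main results}
\label{sec:main}

The following definition collects the evident properties of the array
\(\delta(n,m)\).

\begin{definition}[Admissibility]
  An array \(d\) with values in \([0,\infty]\) is admissible if for all
  \(n<m<l\)
  \[
    d(n+1,m+1)\leq d(n,m)\leq d(n,m+1),
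    \qquad
    d(n,l)\leq d(n,m)+d(m,l).
  \]
\end{definition}

The deficiencies of any experiment form an admissible array. Another example is
\(1-n/m\), which is the order of the deficiencies of regular parametric
experiments. It appears below through
\[
  b(n,m)=\max_{0\leq u\leq1}(u^{n}-u^{m})
  =\Bigl(1-\frac nm\Bigr)\Bigl(\frac nm\Bigr)^{n/(m-n)}.
\]
We have \(e^{-1}(1-n/m)\leq b(n,m)\leq1-n/m\) and \(b(n,n+1)<1/(en)\).

\begin{theorem}\label{thm:realise}
  Let \(d\) be an admissible array with positive entries. There is an experiment,
  given by countably many densities on the unit interval and not estimable, such
  that for all \(n<m\)
  \begin{equation}\label{eq:formula}
    \delta(n,m)=1-s+s^{m/(m-n)}\,b(n,m),
    \qquad\text{where } s=e^{-d(n,m)}.
  \end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:realise}. If \(d\leq1\), the theorem gives
\begin{equation}\label{eq:sandwich}
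  (1-e^{-1})\,d(n,m)\leq\delta(n,m)\leq d(n,m)+(1-n/m).
\end{equation}
For a single additional observation no factor is lost.

\begin{corollary}\label{cor:one}
  For every non-increasing sequence \((a_{n})\) in \((0,1]\) there is an
  experiment that is not estimable and satisfies, for all \(n\in\N\),
  \[
    a_{n}\leq\delta_{n}\leq a_{n}+\frac{e^{-na_{n}}}{en}.
  \]
\end{corollary}
\begin{proof}
  The array \(d(n,m)=-\log(1-a_{n})\) is admissible, and \eqref{eq:formula} gives
  \(\delta_{n}=a_{n}+(1-a_{n})^{n+1}b(n,n+1)\).
\end{proof}

Thus \(\delta_{n}\asymp a_{n}\) can be arranged whenever \(\liminf na_{n}>0\), and
\(\delta_{n}/a_{n}\to1\) whenever \(na_{n}\to\infty\). Our second theorem shows
that the term of order \(1/n\) cannot be removed.

\begin{theorem}\label{thm:gap}
  Every experiment satisfies exactly one of the following:
  \begin{enumerate}[label=(\roman*),nosep]
  \item \(\delta_{n}=0\) for all \(n\in\N\);
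  \item \(\delta_{n}^{1/n}\) converges to some \(\rho\in(0,1)\);
  \item \(\limsup_{n}n\delta_{n}\geq1/15\).
  \end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:gap}. Every \(\rho\in(0,1)\) occurs, for
instance when an observation shows one of two parameters with probability
\(1-\rho\) and is blank otherwise.

Consider now a positive non-increasing sequence for which \(na_{n}\) has a limit
in \([0,\infty]\), as is the case for all the usual rates. If the limit is
positive, some experiment has \(\delta_{n}\asymp a_{n}\). If it is zero, none has,
unless \(a_{n}=\rho^{n+o(n)}\) with \(0<\rho<1\). We do not classify the
subexponential factors in case~(ii), nor the oscillating sequences with
\(0=\liminf na_{n}<\limsup na_{n}\). The constant \(1/15\) has not been optimised.
By Corollary~\ref{cor:one} it cannot be raised above \(1/e\).

These remaining cases do not arise for experiments that are not estimable. The
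following is a by-product of the proof of Theorem~\ref{thm:gap}.

\begin{proposition}\label{prop:floor}
  If \(\E\) is not estimable, there is \(c>0\) such that
  \(\delta(n,m)\geq c\,(1-n/m)\) for all \(n<m\).
\end{proposition}

For such experiments the classification is therefore complete.

\begin{corollary}\label{cor:class}
  Let \(D\) be any positive array. There is an experiment that is not estimable
  and has \(\delta\asymp D\) if and only if \(D\asymp d\) for some admissible
  \(d\) with \(1-n/m\leq d(n,m)\leq1\).
\end{corollary}
\begin{proof}
  Given the experiment, take \(d(n,m)=\max\{\delta(n,m),1-n/m\}\). A maximum of
  admissible arrays is admissible, and \(d\asymp\delta\) by
  Proposition~\ref{prop:floor}. The converse follows from \eqref{eq:sandwich}.
\end{proof}

As an example take \(d(n,m)=(\log(m/n))^{\gamma}\) with \(0<\gamma<1\). Then
\(\delta(n,n+k)\sim(k/n)^{\gamma}\) whenever \(k=o(n)\). For \(\gamma=1/2\) one
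observation has value of order \(1/\sqrt n\), as in~\cite{Wiklund2020}, and yet
any \(o(n)\) observations have a value tending to zero. Two more objects derived
from the array can be described exactly. The second is the maximal size of
amplification of~\cite{AGHSV2024}, which is always non-decreasing in \(n\).

\begin{corollary}\label{cor:derived}
  \leavevmode
  \begin{enumerate}[label=(\alph*),nosep]
  \item A function \(\varphi\colon\N\to[0,1]\) equals
    \(k\mapsto\lim_{n}\delta(n,n+k)\) for some experiment if and only if it is
    non-decreasing and \(1-\varphi(k+l)\geq(1-\varphi(k))(1-\varphi(l))\) for all
    \(k,l\).
  \item Let \(0<\epsilon<1\) and let \(g\colon\N\to\N\) be non-decreasing with
    \(g(n)=o(n)\). Some experiment has
    \(\max\{k\mid\delta(n,n+k)\leq\epsilon\}=g(n)\) for all large \(n\).
  \end{enumerate}
\end{corollary}
\begin{proof}
  In (a), necessity follows from admissibility and the product
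  inequality~\eqref{eq:product}. For sufficiency apply Theorem~\ref{thm:realise}
  to \(d(n,m)=-\log(1-\varphi(m-n))+\log(m/n)\).

  For (b), let \(t(n,m)\) be the least number of iterations of
  \(x\mapsto x+g(x)\) that take \(n\) to \(m\) or beyond. This map is strictly
  increasing on \(\N\), so \(t\) is admissible. Apply the theorem to \(d=ct\),
  where \(1-e^{-c}<\epsilon<1-e^{-2c}\). Then
  \(\delta(n,n+k)\leq1-e^{-c}+g(n)/n\) for \(k\leq g(n)\), and
  \(\delta(n,n+k)\geq1-e^{-2c}\) for \(k>g(n)\).
\end{proof}

Part~(a) shows that the factor in \eqref{eq:sandwich} cannot be replaced by \(1\).
Indeed \(\min\{(m-n)/2,1\}\) is admissible, whereas \(\varphi(1)=1/2\) forces
\(\varphi(2)\leq3/4\).

By Corollary~\ref{cor:one}, even the parametric rate \(1/n\) does not imply
estimability. In the other direction, all regular rates that tend to zero no
faster than \(1/n\) also occur for estimable experiments. In this range the rate
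therefore does not decide whether a consistent estimator exists.

\begin{proposition}\label{prop:estimable}
  Let \(a_{n}\) decrease to zero, with \(\inf na_{n}>0\) and
  \(\inf a_{2n}/a_{n}>0\). There is an estimable experiment with
  \(\delta_{n}\asymp a_{n}\).
\end{proposition}

Both propositions are proved in Section~\ref{sec:proofs}.

\section{Proof of realisability (Theorem~\ref{thm:realise})}
\label{sec:realise}

Write \(T_{d}(n,m)\) for the right-hand side of \eqref{eq:formula}. With
\(s=e^{-d(n,m)}\), elementary calculus gives
\begin{equation}\label{eq:T}
  T_{d}(n,m)=1-s+\max_{0\leq u\leq1}(su^{n}-u^{m})
  =\max_{0\leq u\leq1}\{1-u^{m}-s(1-u^{n})\}.
\end{equation}
Our experiment will be a disjoint union of blocks. Each block stays below
\(T_{d}\) everywhere and nearly attains it at one pair \((N,N')\).

\begin{lemma}\label{lem:block}
  Let \(d\) be admissible with finite entries, let \(N<N'\leq M\) be natural
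  numbers, and let \(0<p<1\) and \(\eta>0\). There is an experiment given by
  finitely many densities on a finite union of intervals such that
  \begin{enumerate}[label=(\alph*),nosep]
  \item \(\delta(n,m)\leq(1-p)^{n}\) for all \(n<m\);
  \item \(\delta(n,m)\leq T_{d}(n,m)+\eta\) for all \(n<m\leq M\);
  \item \(\delta(N,N')\geq T_{d}(N,N')-Np-\eta\);
  \item \(r_{N}\geq(1-Np-\eta)/2\).
  \end{enumerate}
\end{lemma}

The idea is as follows. Each observation has a name, so a larger sample requires
new names. These are obtained by spending vouchers carried by the observations. A
voucher spoils a random set of colours, and the imitation fails if the unknown
true colour is among them. Each observation also carries a word, which keeps the
true colour hidden but retains a mark of every failure. Finally, a system of keys
makes it useless to ignore these rules.

\subsection*{Construction of a block}

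The block depends on three integers \(L\), \(R\) and \(J\), to be chosen large in
this order. The set \([R]\) serves as the set of \emph{names}, of \emph{colours},
and of values of keys. The elements of \(I=[R]\times[J]\) are called
\emph{columns}, and the colour of a column is its first coordinate.

A \emph{voucher} \(v\) consists of a type \((n_{v},m_{v})\) with
\(1\leq n_{v}<m_{v}\leq M\), a list of \(m_{v}-n_{v}\) names, and a set of colours
which it is said to \emph{spoil}. In a \emph{random voucher} of type \((n,m)\) the
names are uniform and each colour is spoiled with probability \(1-e^{-d(n,m)}\),
all independently.

A \emph{card} of level \(\ell\in[L]\) consists of a name, a \emph{stock} listing
\((M+1)^{\ell}\) vouchers of each type, and a \emph{word} in \(\{0,1,*\}^{I}\).
Put
\[
  \gamma_{0}=1/2,\qquad \gamma_{\ell}=\gamma_{\ell-1}^{M}/2 .
\]
For \(i\in I\), let \(G_{i,\ell}\) be the following law on cards of level
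\(\ell\). The name is uniform and the stock consists of random vouchers. The
letter in column \(i\) is \(1\). Every other letter is \(0\), \(1\) or \(*\) with
probabilities \(\gamma_{\ell}\), \(\gamma_{\ell}\) and \(1-2\gamma_{\ell}\). All
these choices are independent.

Let \(\mathcal S\) be the finite set of all \(N\)-tuples of cards. For
\(S\in\mathcal S\), let \(V(S)\) be the set of columns in which every word of
\(S\) has a \(1\), and let \(B(S)\) be the set of vouchers that occur in the
stocks of \(S\). For a set \(H\) of vouchers put
\[
  \sigma(H)=N+\sum_{v\in H}(m_{v}-n_{v}).
\]
Call \(H\) \emph{feasible} if it can be enumerated as \(v_{1},\dotsc,v_{t}\) with
\(n_{v_{j}}\leq\sigma(\{v_{1},\dotsc,v_{j-1}\})\) for every \(j\). Informally, one
starts with \(N\) names and may spend a voucher of type \((n,m)\) once one has at
least \(n\). The following lemma, proved in Section~\ref{sec:proofs}, is the only
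place in the analysis of a block where admissibility is used.

\begin{lemma}\label{lem:feasible}
  A union of feasible sets is feasible. If \(H\) is feasible and
  \(\sigma(H)\geq N'\), then \(\sum_{v\in H}d(n_{v},m_{v})\geq d(N,N')\).
\end{lemma}

Let \(C(S)\) be the set of cards \(x\) for which there is a feasible
\(H\subset B(S)\), called a \emph{witness}, such that
\begin{enumerate}[label=(C\arabic*),nosep]
\item every voucher in the stock of \(x\) belongs to \(B(S)\);
\item the name of \(x\) is the name of a card of \(S\) or is listed on a voucher
  in \(H\);
\item the word of \(x\) has no \(*\) in any column of \(V(S)\);
\item the word of \(x\) has a \(0\) in every column of \(V(S)\) whose colour is
  spoiled by a voucher in \(H\).
\end{enumerate}
The cards of \(S\) belong to \(C(S)\), with the empty witness. Note also that at
most \(\sigma(H)\) names satisfy (C2) for a given \(H\).

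Let \(u_{0}\) attain the maximum in \eqref{eq:T} for the pair \((N,N')\). The
parameter of the block is
\[
  \theta=\bigl(i,\kappa_{0},(\kappa_{S})_{S\in\mathcal S}\bigr)
  \in I\times[R]\times[R]^{\mathcal S},
\]
that is, a \emph{true column} \(i\) and a family of \emph{keys}. To generate an
observation, draw a \emph{height} \(u\) uniformly from \((0,1]\) and then a card
\(x\) from \(G_{i,\lceil Lu\rceil}\). The observation displays \(u\) and \(x\),
together with
\begin{itemize}[nosep]
\item the key \(\kappa_{S}\) for every \(S\) such that \(x\notin C(S)\);
\item the key \(\kappa_{0}\) if \(u>u_{0}\);
\item the whole parameter \(\theta\) if \(u>1-p\).
\end{itemize}
The sample space is the product of \((0,1]\) and a finite set, and each
\(P_{\theta}\) has a density on it. Part~(a) of Lemma~\ref{lem:block} is
immediate, since one can sample from \(P_{\theta}^{\otimes m}\) as soon as one
observation displays \(\theta\).

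\subsection*{Upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:block}(b)]
  Fix \(n<m\leq M\) and put
  \[
    s=e^{-d(n,m)},\qquad \beta=\max_{0\leq u\leq1}(su^{n}-u^{m})+m/L .
  \]
  We describe a kernel from \(n\) input observations to \(m\) output
  observations.

  \emph{Step 1: heights.} Let \(U\) be the largest input height, and call the
  corresponding card the top card. Its level is \(\ell=\lceil LU\rceil\). Put
  \(W=sU^{n}-\beta\). If \(W\leq0\), return an arbitrary output. Otherwise draw the
  output heights from the law of \(m\) independent uniform variables conditioned
  to have maximum \(W^{1/m}\). By the choice of \(\beta\) we have
  \(W\leq U^{m}-m/L\), and hence
  \[
    U-W^{1/m}\geq(U^{m}-W)/m\geq1/L .
  \]
  The output levels \(\ell'_{1},\dotsc,\ell'_{m}\) are therefore all at most
  \(\ell-1\).

  \emph{Step 2: names and stocks.} Let \(v\) be the first voucher of type
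  \((n,m)\) on the top card. The output names are the \(n\) input names followed
  by the \(m-n\) names on \(v\). Fill the output stocks, in order, from the
  remaining positions in the stock of the top card, using no position twice. This
  is possible since \(1+m(M+1)^{\ell-1}\leq(M+1)^{\ell}\).

  \emph{Step 3: words.} The columns are treated independently. Given the levels,
  let \(\mu\) be the law of the \(n\) input letters in a column other than the
  true one. Let \(\mu'\) be the corresponding law for \(m\) independent genuine
  cards of levels \(\ell'_{1},\dotsc,\ell'_{m}\).

  Suppose that the input column contains no \(*\). If it consists of ones and
  \(v\) does not spoil its colour, output \((1,\dotsc,1)\). Otherwise output
  \((0,\dotsc,0)\). Let \(\nu\) be the image under this rule of the restriction of
  \(\mu\) to \(\{0,1\}^{n}\). Its total mass is at most
  \[
    2\gamma_{\ell}=\gamma_{\ell-1}^{M}\leq\prod_{j=1}^{m}\gamma_{\ell'_{j}}
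    =\mu'(1,\dotsc,1)=\mu'(0,\dotsc,0),
  \]
  so \(\nu\leq\mu'\). If the input column contains a \(*\), draw the output column
  from \(\mu'-\nu\), normalised. Whatever \(v\) is, this maps \(\mu\) exactly to
  \(\mu'\).

  \emph{Step 4: keys.} We claim that, if the input names are distinct, then
  everything the outputs must display is displayed by some input. For
  \(\kappa_{0}\) and \(\theta\) this holds because the output heights are below
  \(U\). For \(\kappa_{S}\) we must show that if all input cards lie in \(C(S)\),
  then so do all output cards.

  Let \(H\) be the union of witnesses for the input cards. It is feasible by
  Lemma~\ref{lem:feasible}. The \(n\) distinct input names satisfy (C2) for \(H\),
  so \(n\leq\sigma(H)\). Moreover \(v\in B(S)\) by (C1). Thus \(H\cup\{v\}\) is a
  feasible subset of \(B(S)\), and we check that it is a witness for every output
  card. Conditions (C1) and (C2) follow from Step~2. In a column of \(V(S)\) the
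  inputs have no \(*\), so the outputs have none, which is (C3). If the colour of
  such a column is spoiled by \(v\), all outputs have a \(0\) there. If it is
  spoiled by a voucher in \(H\), some input has a \(0\) there, and again all
  outputs do. This is (C4), and the claim follows. If two input names coincide,
  which has probability at most \(M^{2}/R\), any missing keys are filled in
  arbitrarily.

  \emph{The error.} Suppose first that the keys are always filled in correctly,
  and condition on the input and output heights. The output names and stocks are
  independent, have the right laws, and are independent of the set spoiled by
  \(v\). Given all names and vouchers, the output columns other than the true one
  are independent with law \(\mu'\). The true column consists of ones unless \(v\)
  spoils its colour, which has probability \(1-s\). The conditional law of the
  output cards is therefore at least \(s\bigotimes_{j}G_{i,\ell'_{j}}\).

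  Since \(U^{n}\) is uniform, \(W\) has density \(1/s\) on \((-\beta,s-\beta)\). In
  a genuine sample of size \(m\), the \(m\)-th power of the largest height has
  density \(1\) on \((0,1)\). The factors \(s\) and \(1/s\) cancel. Hence the law
  of the output dominates the restriction of \(P_{\theta}^{\otimes m}\) to the
  event that this power is less than \(s-\beta\). The total variation distance is
  thus at most \(1-s+\beta\). Allowing for coinciding names, we obtain
  \[
    \delta(n,m)\leq T_{d}(n,m)+M/L+M^{2}/R,
  \]
  which proves (b) for large \(L\) and \(R\) and every \(J\).
\end{proof}

\subsection*{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:block}(c) and (d)]
  Put \(s=e^{-d(N,N')}\) and give \(\theta\) the uniform prior. An action consists
  of \(N'\) cards and a guess for every key. The gain is \(1\) if all of the
  following hold, and \(0\) otherwise:
  \begin{itemize}[nosep]
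  \item the cards have distinct names, and each has a \(1\) in the true column;
  \item the guess for \(\kappa_{0}\) is correct;
  \item the guess for \(\kappa_{S}\) is correct whenever one of the cards lies
    outside \(C(S)\).
  \end{itemize}
  With \(N'\) observations one may submit the observed cards and keys. The
  expected gain is then at least
  \begin{equation}\label{eq:large}
    1-u_{0}^{N'}-M^{2}/R .
  \end{equation}

  Now take \(N\) observations, and let \(S\) be the tuple of their cards. Outside
  an event of probability at most \(Np\), none of them displays \(\theta\). For a
  fixed card \(x\), the probability \(G_{i,\ell}(x)\) is the same for all columns
  \(i\) in which \(x\) has a \(1\), and is zero for the others. Under the
  posterior, \(i\) is therefore uniform on \(V(S)\), and each key that is not
  displayed is uniform on \([R]\). The key \(\kappa_{S}\) is not displayed,
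  because the cards of \(S\) lie in \(C(S)\).

  If all heights are at most \(u_{0}\), or if the action contains a card outside
  \(C(S)\), the posterior gain is thus at most \(1/R\). Otherwise, a positive gain
  requires \(N'\) cards of \(C(S)\) with distinct names. The union \(H\) of their
  witnesses is feasible, and \(\sigma(H)\geq N'\) by (C2). By (C4) the gain is
  zero if a voucher in \(H\) spoils the colour of \(i\). Let \(\Gamma\) be the
  largest proportion of columns of \(V(S)\) whose colour is left unspoiled by a
  feasible \(H\subset B(S)\) with \(\sigma(H)\geq N'\). We have shown that the
  expected gain of any procedure is at most
  \begin{equation}\label{eq:small}
    Np+1/R+s\,(1-u_{0}^{N})+\Expect(\Gamma-s)_{+} .
  \end{equation}

  Given \(i\) and the heights and stocks, the columns other than \(i\) belong to
  \(V(S)\) independently, with a common probability of at least
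  \(\gamma_{L}^{N}\). Let \(J\to\infty\) with \(L\) and \(R\) fixed. Then
  \(|V(S)|\to\infty\) and the proportion of each colour in \(V(S)\) tends to
  \(1/R\), both in probability. So \(\Gamma-\Gamma'\to0\) in probability, where
  \(\Gamma'\) is the largest proportion of \emph{colours} left unspoiled by such
  an \(H\). The law of \(\Gamma'\) does not depend on \(J\).

  The stocks of \(S\) have at most \(NM^{2}(M+1)^{L}\) positions, a bound that
  does not depend on \(R\). Fix the levels and a set of positions. By the law of
  large numbers, as \(R\to\infty\), the proportion of colours left unspoiled by
  the vouchers \(v\) in these positions tends in probability to
  \(\exp(-\sum_{v}d(n_{v},m_{v}))\). For the sets of positions that can correspond
  to a feasible \(H\) with \(\sigma(H)\geq N'\), this limit is at most \(s\) by
  Lemma~\ref{lem:feasible}. A union bound gives \(\Expect(\Gamma'-s)_{+}\to0\).

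  Taking first \(R\) and then \(J\) large, and subtracting \eqref{eq:small} from
  \eqref{eq:large}, we get
  \[
    \delta(N,N')\geq1-u_{0}^{N'}-s(1-u_{0}^{N})-Np-\eta
    =T_{d}(N,N')-Np-\eta .
  \]

  For (d), the true column can be guessed from \(N\) observations with probability
  at most \(Np+\Expect(1/|V(S)|)\), which is at most \(Np+\eta\) for large \(J\).
  Measures with different true columns are at distance at least
  \(1-\gamma_{1}\geq1/2\), as one sees from the letter in either of the two
  columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realise}]
  By \eqref{eq:T}, \(T_{d}(n,m)\) is a continuous non-increasing function of
  \(s\in[0,1]\), equal to \(b(n,m)>0\) at \(s=1\). The last maximum in
  \eqref{eq:T} is therefore attained at some \(u<1\), and so the function is
  strictly decreasing.

  Fix \(N<N'\) and an integer \(j\geq4\). The array
  \(d_{j}=\min\{(1-1/j)d,\,j\}\) is admissible and finite, and \(d_{j}<d\)
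  everywhere. Hence \(T_{d_{j}}<T_{d}\) everywhere, and \(T_{d_{j}}\to T_{d}\)
  pointwise as \(j\to\infty\).

  Put \(p=1/(jN)\). Only finitely many pairs satisfy \((1-p)^{n}>b(n,m)\), since
  \(b(n,m)\geq1/(e(n+1))\), and \(b(n,m)\to1\) as \(m\to\infty\) for each \(n\).
  Choose \(M\geq N'\) so that all these pairs have \(m\leq M\). Then choose
  \(\eta\leq1/j\) so that \(T_{d_{j}}+\eta\leq T_{d}\) on the pairs with
  \(m\leq M\). Apply Lemma~\ref{lem:block} to \(d_{j}\). The resulting block has
  \(\delta(n,m)\leq T_{d}(n,m)\) for all pairs, by (b) if \(m\leq M\) and by (a)
  otherwise. It also has \(\delta(N,N')\geq T_{d_{j}}(N,N')-2/j\) and
  \(r_{N}\geq1/4\).

  Let \(\E\) be the disjoint union of these blocks over all \(N\), \(N'\) and
  \(j\). Its deficiencies are the suprema of those of the blocks, and so equal
  \(T_{d}\). It has \(r_{N}\geq1/4\) for every \(N\), so it is not estimable. Its
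  sample space is a countable union of intervals, which can be rescaled and placed
  side by side in the unit interval.
\end{proof}

\section{Proof of the gap (Theorem~\ref{thm:gap})}
\label{sec:gap}

We show that if \(n\delta_{n}\) is eventually small, then the measures are
uniformly separated and the parameter can be identified with exponentially small
error. Separation comes from a two-point bound, proved in
Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:pairs}
  If \(\sup_{\theta\neq\theta'}A(\theta,\theta')=1\), then
  \(\limsup n\delta_{n}>1/15\).
\end{lemma}

An infinite separated family need not be identifiable from any fixed number of
observations, so a second argument is needed. It uses confidence sets as actions.
Their sizes are weighted so that the best coverage from \(n\) observations is near
\(1/2\) at most, and two independent attempts then do visibly better. The same
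doubling appears in the theorem of Bollob\'as and Thomason~\cite{BT1987} on
threshold functions.

\begin{lemma}\label{lem:triple}
  If \(\delta(n,3n)\leq1/8\), then for every finite \(F\subset\Theta\) there is an
  estimator \(\hat\theta\) based on \(n\) observations such that
  \[
    \Prob_{\theta}\bigl(A(\theta,\hat\theta)^{n}\geq2^{-16}\bigr)\geq2^{-16}
    \qquad\text{for all }\theta\in F .
  \]
\end{lemma}
\begin{proof}
  By the minimax theorem it suffices to prove the bound on average under each
  prior on \(F\). We may discard the parameters of prior mass zero. Let \(\xi\),
  \(\xi'\) and \(\zeta\) be three samples of size \(n\), independent given
  \(\theta\), each with density \(f_{\theta}\). Write \(z_{\vartheta}(x)\) for the
  posterior mass of \(\vartheta\) given \(\xi=x\), and let \(t_{\vartheta}>0\) be a
  median of \(z_{\vartheta}(\xi)\) under \(P_{\vartheta}^{\otimes n}\).

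  Take as actions the sets \(\Lambda\subset F\) of weight
  \(\sum_{\vartheta\in\Lambda}t_{\vartheta}\leq1/16\), with gain
  \(\mathbf 1\{\theta\in\Lambda\}\). If \(\Lambda\) is chosen on observing \(\xi\)
  alone, then
  \[
    \Prob(\theta\in\Lambda)\leq\Prob\bigl(z_{\theta}(\xi)>t_{\theta}\bigr)
    +\Expect\sum_{\vartheta\in\Lambda}z_{\vartheta}(\xi)
    \mathbf 1\{z_{\vartheta}(\xi)\leq t_{\vartheta}\}
    \leq\frac12+\frac1{16}.
  \]

  Let \(Q_{x}\) be the conditional law of \(\zeta\) given \(\xi=x\), with density
  \(q_{x}=\sum_{\vartheta}z_{\vartheta}(x)f_{\vartheta}\). Put
  \(g_{\vartheta}(x,y)=f_{\vartheta}(y)/q_{x}(y)\), with the value \(0\) where
  \(q_{x}(y)=0\). Since \(\sum_{\vartheta}z_{\vartheta}g_{\vartheta}\leq1\), the
  set
  \[
    \Lambda(x,y)=\{\vartheta\mid z_{\vartheta}(x)\geq t_{\vartheta},\
    g_{\vartheta}(x,y)\geq32\}
  \]
  has weight at most \(1/32\). So \(\Lambda(\xi,\zeta)\cup\Lambda(\xi',\zeta)\) is
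  an action. It contains \(\theta\) with probability at least \(3/4-2\alpha\),
  where \(\alpha=\Prob(g_{\theta}(\xi,\zeta)<32)\). The hypothesis now gives
  \(3/16-2\alpha\leq1/8\), that is, \(\alpha\geq1/32\).

  On the other hand,
  \[
    \alpha=\Expect\int\sum_{\vartheta}z_{\vartheta}g_{\vartheta}
    \mathbf 1\{g_{\vartheta}<32\}\,dQ_{\xi}
    \leq\sqrt{32}\,\Expect\int\sum_{\vartheta}z_{\vartheta}
    \sqrt{g_{\vartheta}}\,dQ_{\xi}.
  \]
  By the Cauchy--Schwarz inequality,
  \[
    \alpha^{2}\leq32\,\Expect\sum_{\vartheta,\vartheta'}
    z_{\vartheta}(\xi)z_{\vartheta'}(\xi)A(\vartheta,\vartheta')^{n}
    =32\,\Expect A(\theta,\hat\theta)^{n},
  \]
  where \(\hat\theta\) is drawn from the posterior given \(\xi\). Thus
  \(\Expect A(\theta,\hat\theta)^{n}\geq2^{-15}\). Since \(A\leq1\), the claim
  follows.
\end{proof}

The last ingredient is in substance due to Torgersen~\cite{Torgersen1981}, who
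showed that convergence to total information is exponential whenever it takes
place. We prove the form we need in Section~\ref{sec:proofs}. Let
\[
  \chi=\sup_{\theta\neq\theta'}\ \inf_{0<t<1}
  \int dP_{\theta}^{1-t}\,dP_{\theta'}^{t}
\]
be the supremum of the Chernoff coefficients.

\begin{lemma}\label{lem:root}
  The sequence \(\varepsilon_{n}^{1/n}\) converges to
  \(\max\{\chi,\inf_{n}\varepsilon_{n}^{1/n}\}\).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
  The three cases are mutually exclusive, and (i) holds if there is only one
  parameter. Suppose that there are at least two and that (iii) fails. By
  Lemma~\ref{lem:pairs}, \(A_{*}=\sup_{\theta\neq\theta'}A(\theta,\theta')<1\). For
  large \(n\) we have \(A_{*}^{n}<2^{-16}\) and
  \[
    \delta(n,3n)\leq\sum_{k=n}^{3n-1}\delta_{k}\leq\frac{\log3+1/n}{15}<\frac18 .
  \]
  Lemma~\ref{lem:triple} then gives \(\varepsilon_{n}\leq1-2^{-16}\). As
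  \(\chi\leq A_{*}\), Lemma~\ref{lem:root} shows that
  \(\varepsilon_{n}^{1/n}\to\rho\) for some \(\rho<1\).

  Estimating \(\theta\) and sampling from the estimate shows that
  \(\delta_{n}\leq\varepsilon_{n}\). Since identification is a decision problem,
  also
  \[
    \varepsilon_{n}-\varepsilon_{2n}\leq\delta(n,2n)\leq n\delta_{n}.
  \]
  If \(\rho>0\), then \(\varepsilon_{2n}=o(\varepsilon_{n})\), and these
  inequalities give (ii). If \(\rho=0\), then \(\chi=0\). Every Chernoff
  coefficient is at least \(1-\|P_{\theta}-P_{\theta'}\|\), so the measures are
  pairwise singular. Then \(\varepsilon_{1}=0\), which gives (i).
\end{proof}

\section{Remaining proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
  Concatenate the enumerations of two feasible sets and delete second occurrences.
  Each remaining voucher is still preceded by all vouchers that preceded it in its
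  own enumeration. Since \(\sigma\) is increasing, the union is feasible.

  For the second claim let \(v_{1},\dotsc,v_{t}\) enumerate \(H\) as in the
  definition, and put \(c_{j}=\sigma(\{v_{1},\dotsc,v_{j}\})\). Then
  \(n_{v_{j}}\leq c_{j-1}\) and \(m_{v_{j}}-n_{v_{j}}=c_{j}-c_{j-1}\). The three
  inequalities that define admissibility give
  \[
    \sum_{j=1}^{t}d(n_{v_{j}},m_{v_{j}})\geq\sum_{j=1}^{t}d(c_{j-1},c_{j})
    \geq d(N,c_{t})\geq d(N,N').\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
  Take two measures \(P\neq Q\) of the experiment with affinity \(e^{-h}\), where
  \(h>0\) is small. The optimal gain in testing them under the uniform prior is
  \((1+\|P^{\otimes n}-Q^{\otimes n}\|)/2\). By \eqref{eq:affinity},
  \[
    1-e^{-nh}\leq\|P^{\otimes n}-Q^{\otimes n}\|\leq\sqrt{2nh}.
  \]
  With \(n_{1}=\lfloor1/(100h)\rfloor\) and \(n_{2}=\lceil3/h\rceil\) this yields
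  \[
    \sum_{n=n_{1}}^{n_{2}-1}\delta_{n}\geq\frac{1-e^{-3}-\sqrt{0.02}}2>0.4 .
  \]
  As \(h\to0\) we have \(n_{1}\to\infty\) and
  \(\sum_{n=n_{1}}^{n_{2}-1}1/n\to\log300<6\). Hence
  \(\limsup n\delta_{n}\geq0.4/\log300>1/15\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
  Chernoff's theorem, applied to each pair of parameters, gives
  \(\liminf\varepsilon_{n}^{1/n}\geq\chi\). This proves the lower bound.

  For the upper bound fix \(k\) and a finite \(F\), and split \(tk\) observations
  into \(t\geq3\) groups of size \(k\). Let \(\hat\theta_{a}\) be a minimax
  estimator computed from group \(a\). Say that \(a\) beats \(a'\) if
  \(\hat\theta_{a}=\hat\theta_{a'}\), or if \(\hat\theta_{a}\) has strictly larger
  likelihood than \(\hat\theta_{a'}\) on the other \(t-2\) groups. Return the
  estimate of a group that beats all others, if there is one.

  The result is correct unless one of two events occurs. The first is that all
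  \(t\) estimates are wrong. The second is that, for some \(a\neq a'\), the
  estimate \(\hat\theta_{a'}\) is wrong and has at least the likelihood of
  \(\theta\) outside groups \(a\) and \(a'\). Those observations are independent
  of \(\hat\theta_{a'}\), so the Chernoff bound gives
  \[
    \varepsilon_{tk}\leq\varepsilon_{k}^{t}+t^{2}\chi^{(t-2)k}.
  \]
  As \(\varepsilon_{n}\) is non-increasing, it follows that
  \(\limsup\varepsilon_{n}^{1/n}\leq\max\{\chi,\varepsilon_{k}^{1/k}\}\) for every
  \(k\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
  Suppose that \(\delta(n,3n)\leq1/8\) for some \(n\). By \eqref{eq:affinity}, the
  estimator of Lemma~\ref{lem:triple} is within distance
  \(\sqrt{32\log2/n}\leq5/\sqrt n\) of the truth with probability at least
  \(2^{-16}\). Run it on \(t\) independent samples, and choose among the \(t\)
  results by the minimum distance method, using further observations. Let first
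  the number of further observations and then \(t\) tend to infinity. All bounds
  are uniform in \(F\), so \(\lim_{k}r_{k}\leq15/\sqrt n\).

  If \(\E\) is not estimable, there is therefore an \(n_{0}\) such that
  \(\delta(n,3n)>1/8\) for all \(n\geq n_{0}\). For arbitrary \(n<m\),
  admissibility gives
  \[
    \frac18<\delta(n_{0}n,3n_{0}n)
    \leq\Bigl\lceil\frac{2n_{0}n}{m-n}\Bigr\rceil\delta(n,m)
    \leq\frac{2n_{0}}{1-n/m}\,\delta(n,m).\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimable}]
  Replacing \(a_{n}\) by \(\min\{1/2,\max\{a_{n},1/n\}\}\), we may assume that
  \(a_{n}\leq1/2\leq na_{n}\). For each \(N\) define a block as follows. Put
  \(a=a_{N}\), \(q=(1-a)^{N}\leq e^{-1/2}\) and \(J=\lceil1/q\rceil\). The
  parameter set has \(J+1\) points. An observation is a random subset that
  contains \(\theta\), and contains each other point independently with
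  probability \(1-a\). The intersection \(V_{n}\) of \(n\) observations is
  sufficient.

  To imitate \(V_{n+1}\), keep \(V_{n}\) if it is a single point, and otherwise
  delete each of its points independently with probability \(a\). This differs
  from the true transition only when \(\theta\) is deleted. The deficiency of the
  block is thus at most
  \begin{equation}\label{eq:simple}
    a\Prob(|V_{n}|>1)\leq a_{N}\min\{1,\,2(1-a_{N})^{n-N}\}.
  \end{equation}
  For \(n\leq N\) this is at most \(a_{n}\). For \(n>N\) it is at most
  \(2a_{N}e^{-(n/N-1)/2}\). This is \(O(a_{n})\) uniformly in \(N\), because the
  assumption on \(a_{2n}/a_{n}\) bounds \(a_{N}/a_{n}\) by a polynomial in
  \(n/N\).

  Under the uniform prior, the optimal probability of identifying \(\theta\) is
  \(\Expect(1/|V_{n}|)\). From \(n=N\) to \(n=N+1\) it increases by at least
  \[
    \frac a2\Prob(|V_{N}|=2)=\frac a2\,Jq(1-q)^{J-1}
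    \geq\frac a2(1-q)^{1/q}\geq\frac a{10}.
  \]
  The disjoint union of the blocks therefore has \(\delta_{n}\asymp a_{n}\).
  Finally, two measures in the same block are within distance \(2a\) of each
  other. Any point of \(V_{n}\) is thus an estimator with risk at most twice
  \eqref{eq:simple}, and \(r_{n}=O(a_{n})\).
\end{proof}

\appendix
\section{Basic facts and definitions}
\label{sec:facts}

The facts on deficiency can be found in~\cite[Chapter~2]{LeCam1986} and
\cite[Chapter~6]{Torgersen1991}. The deficiency is the supremum of the
deficiencies of the restrictions to finite parameter sets. It satisfies the
triangle inequality and is unchanged by passing to a sufficient statistic. For
experiments with measures \(P_{\theta}\) and \(Q_{\theta}\), it is at most
\(\sup_{\theta}\|KP_{\theta}-Q_{\theta}\|\) for every Markov kernel \(K\). It
equals the infimum of these bounds for dominated experiments on standard Borel
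spaces, and every experiment with finitely many parameters is equivalent to one of
these. Applying two kernels side by side gives, for \(n\leq m\) and \(n'\leq m'\),
\begin{equation}\label{eq:product}
  1-\delta(n+n',m+m')\geq\bigl(1-\delta(n,m)\bigr)\bigl(1-\delta(n',m')\bigr).
\end{equation}
The case \(n'=m'=1\), the possibility of discarding an observation, and the
triangle inequality show that \(\delta\) is admissible. In a disjoint union the
optimal gain is an average of the optimal gains in the components, so
\(\delta(n,m)\) is the supremum of its values on the components.

With finitely many parameters and actions, the minimax theorem states that the
minimax risk is attained and equals the largest Bayes risk. The affinity is
multiplicative under products and satisfies
\begin{equation}\label{eq:affinity}
  1-A(\theta,\theta')\leq\|P_{\theta}-P_{\theta'}\|
  \leq\sqrt{1-A(\theta,\theta')^{2}} .
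\end{equation}

Let \(c=\inf_{0<t<1}\int dP^{1-t}dQ^{t}\). The Chernoff bound states that, under
\(P^{\otimes n}\), the likelihood of \(Q\) is at least that of \(P\) with
probability at most \(c^{n}\). Chernoff's theorem~\cite{Chernoff1952} states that
\((1-\|P^{\otimes n}-Q^{\otimes n}\|)^{1/n}\to c\).

Given candidates \(Q_{1},\dotsc,Q_{t}\) and \(k\) observations from \(P\), the
minimum distance method~\cite[Chapter~6]{DL2001} selects a candidate within
\(3\min_{j}\|Q_{j}-P\|+2\Delta\) of \(P\). Here \(\Delta\) is the largest
deviation of the empirical measure from \(P\) over at most \(t^{2}\) sets
determined by the candidates, so that \(\Expect\Delta\leq t^{2}/\sqrt k\).

Finally we compare the two notions of estimability for densities on the unit
interval. Projecting an estimator onto a finite set \(F\) at most doubles its
error on \(F\), so a uniformly consistent estimator gives \(r_{n}\to0\).
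Conversely let \(r_{n}\leq\epsilon^{2}\). Let finite sets \(F_{j}\) increase to a
countable set \(\Theta_{0}\) that is dense in total variation distance, and take a
minimax estimator for each \(F_{j}\). Let \(\phi_{\theta}^{j}(x)\) be the
probability that, on data \(x\), it falls within \(\epsilon\) of \(P_{\theta}\).
Along a subsequence, \(\phi_{\theta}^{j}\) has a weak-\(*\) limit
\(\phi_{\theta}\) in \(L^{\infty}\) for every \(\theta\in\Theta_{0}\). These limits
satisfy \(\Expect_{\theta}\phi_{\theta}\geq1-\epsilon\), and
\(\phi_{\theta}+\phi_{\theta'}\leq1\) almost everywhere whenever
\(\|P_{\theta}-P_{\theta'}\|>2\epsilon\). Return the first
\(\theta\in\Theta_{0}\) with \(\phi_{\theta}(x)>1/2\), or a fixed parameter if
there is none. This estimator has risk at most \(4\epsilon\) on \(\Theta_{0}\),
and by continuity on all of \(\Theta\).

\end{document}
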